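# Exact Variable Selection in Sparse Clustering of Mixed-Type Data: The Minimax Order of the Sample Size under Pairwise Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse clustering of mixed-type data seeks the continuous, ordinal and nominal variables that carry a latent partition. Arjdal, Alahiane, Elharfaoui and Rachdi stated a screening theorem for Gaussian and multinomial data with a few very strong signals. We strengthen screening to exact selection and determine the order of the sample size it requires. Our model has a fixed number $K$ of clusters, with proportions bounded below, and $d$ variables that are independent within clusters and have arbitrary unknown laws. Nominal variables have at most $L$ levels. Each informative variable separates some pair of clusters by $\varepsilon$, in Kolmogorov distance if it is ordered and in total variation if it is nominal. Each pair is so separated by at least $s\ge 2K-1$ variables. With $\varepsilon_*=\varepsilon\min(1,\sqrt s\,\varepsilon)^{K-1}$, a sample of order

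$$
\frac{\ln d+\sqrt{L\ln d}}{\varepsilon_*^2}+\frac{L^{2/3}(\ln d)^{1/3}}{\varepsilon_*^{4/3}}+\frac{L}{s\varepsilon^4}+\frac{L}{\sqrt s\,\varepsilon^2}
$$

suffices for an exhaustive-search procedure that knows neither $s$ nor $\varepsilon$. This order is necessary when $\varepsilon\le 3/4$ and $d$ exceeds a constant multiple of $s$. We also bound the misclassification rate. Finally, we show that the earlier screening theorem needs an identifiability condition. In its model, with a fixed signal law, we characterize when exact selection is possible and attain it in polynomial time.

**Keywords:** mixed-type clustering; sparse clustering; variable selection; minimax sample size; high-cardinality variables

**MSC:** 62H30; 62C20; 62H17

## 1. Introduction

In high-dimensional data of mixed type, most variables may be unrelated to the groups of interest. Deciding which ones matter is harder than in supervised problems, because the groups must be learned from those same variables.

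### 1.1. Sparse Clustering

Witten and Tibshirani [2] select variables through $\ell_1$-constrained weights. Wang et al. [3] adapt this idea to mixed types with a Davies–Bouldin score. The ExSC-$\tau\theta$ method of Arjdal et al. [1] adds an expectile dissimilarity and learned ordinal scores.

Theorem 1 of [1] asserts that, when $\ln d=o(n)$, every informative variable is retained with probability tending to one. It does not exclude false selections or address the partition. It assumes Gaussian continuous variables, uniform categorical noise, and tuning parameters in a window set by the unknown signal. Its condition (42) also forces mean gaps larger than 37 standard deviations times the number of informative metric variables.

### 1.2. Variables with Many Levels

Postal codes, diagnoses and product identifiers can have as many levels as there are observations. Their within-cluster laws then cannot be estimated accurately, although their relevance may still be decidable. A theory for mixed-type data should therefore say how the required sample size depends on the number of levels and on whether they are ordered.

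### 1.3. Research Gap and Contributions

Throughout, $K$ is fixed, cluster proportions are bounded below, and variables are independent within clusters. We make four contributions.

First, we give a procedure that selects exactly the informative variables, with no parametric assumption and no upper bound on their number. Each informative variable must separate some pair of clusters by $\varepsilon$, and each pair must be so separated by $s\ge 2K-1$ variables (Theorem 1(a)).

Second, we prove a lower bound of the same order for $\varepsilon\le3/4$ and $d\ge Cs$ (Theorem 1(b)). There is no logarithmic gap between the bounds.

Third, under the same pairwise separation we bound the misclassification rate of an associated partition (Theorem 2).

Fourth, we return to the model of [1], where pairwise separation is not assumed. Its screening theorem fails without an identifiability condition (Proposition 1). For a fixed signal law we find the precise condition for exact selection, and attain it in polynomial time with $\ln d$ up to a constant multiple of $n$ (Theorem 3).

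### 1.4. Organization of the Paper

Section 2 discusses earlier work. Section 3 constructs the procedure, Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A–C.

## 2. Related Work

### 2.1. Sparse Clustering

Chang et al. [4] study feature selection by $\ell_0$-$k$-means in Gaussian mixtures. Statistical limits for sparse two-component Gaussian mixtures are studied in [5–7]. Recent work treats selection in elliptical mixtures [8] and recovery of sparse Gaussian mixing measures [9]. These results concern continuous variables. Jha et al. [10] study Kolmogorov–Smirnov screening against a partition, including the problem of reusing a partition built from the tested variable.

### 2.2. Mixtures of Product Distributions

Bontemps and Toussile [11] prove an oracle inequality and selection consistency for multinomial mixtures. Gordon et al. [12] bound the sample complexity of identifying a separated mixture from $2K-1$ variables. Rank arguments for products of conditional means appear in [13,14], and we use one for Theorem 3.

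### 2.3. Distribution Testing

With known labels and two clusters, deciding whether a nominal variable is informative is the closeness testing problem [15]. Diakonikolas et al. [16] showed that its sample complexity at error probability $e^{-t}$ has order

$$
\frac{t+\sqrt{Lt}}{\varepsilon^2}+\frac{L^{2/3}t^{1/3}}{\varepsilon^{4/3}}. \tag{1}
$$

Canonne and Sun [17] gave another proof of the upper bound. This is the closest quantitative result to ours, and for nominal variables our score is their statistic.

### 2.4. Positioning and Research Gap

To our knowledge, the counterpart of (1) for unknown labels has not been determined before. Table 1 compares the settings.

**Table 1.** Closest results.

| Result | Labels | Laws | Conclusion | Matching lower bound |
|---|---|---|---|---|
| [1] | unknown | Gaussian, multinomial | screening | no |
| [16] | known | arbitrary on $L$ levels | two-sample test | yes |
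| Theorem 1, under (A1) and (A2) | unknown | arbitrary, mixed type | exact selection | for $\varepsilon\le3/4$, $d\ge Cs$ |

Several tools are borrowed. The upper bound uses minimum-distance estimation in the manner of Yatracos [18] and the barycentric spanners of Awerbuch and Kleinberg [19]. The lower bound combines the standard second-moment and moment-matching methods with Paninski's random signs [20] and the heavy and light levels of [15,21]. Its Gamma auxiliary variable comes from the theory of normalized random measures [22]. Estimates for elementary symmetric polynomials similar to ours are used by Han and Niles-Weed [23].

## 3. Methodology

We observe $n\ge2$ rows $X_i=(x_{i1},\dots,x_{id})$, with $d\ge2$, drawn from $K\ge2$ clusters. Write $[d]=\{1,\dots,d\}$. Fix an error level $\delta\in(0,1/2]$ and set

$$
t=\ln(d/\delta),\qquad M=(Kd^3)^K,\qquad \lambda=\sqrt{2n\ln(2dM/\delta)}. \tag{2}
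$$

### 3.1. Handling of the Variable Types

Each variable is declared either *ordered*, with real values, or *nominal*, with at most $L\ge2$ levels. Continuous variables are ordered. An ordinal variable may be declared either way. If no variable is nominal, take $L=2$.

For a nominal variable $j$, let $\mathcal E_j$ contain all sets of levels. For an ordered variable, let it contain the half-lines $(-\infty,x]$ with $x$ rational, and their complements. Then

$$
D_j(P,Q)=\sup_{F\in\mathcal E_j}\{P(F)-Q(F)\}
$$

is the total variation distance in the first case and the Kolmogorov distance in the second.

### 3.2. Cluster Dispersion Criteria

For sets of rows $A,B$ of equal size, put

$$
\theta_j(A,B)=\sup_{F\in\mathcal E_j}\Big\{\sum_{i\in A}\mathbf 1(x_{ij}\in F)-\sum_{i\in B}\mathbf 1(x_{ij}\in F)\Big\}.
$$

For an ordered variable, this is the largest difference of score totals over all monotone scorings with values in $[0,1]$. No parametric family of ordinal scores is needed.

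A *quadruple* $\mathbf A=(A_1,A_2,B_1,B_2)$ of size $h\ge1$ consists of four disjoint sets of $h$ rows. Its score is a between-group dispersion minus a within-group dispersion:

$$
Z_j(\mathbf A)=\theta_j(A_1,B_1)+\theta_j(A_2,B_2)-\theta_j(A_1,A_2)-\theta_j(B_1,B_2).
$$

For arbitrary disjoint $A,B$, let $h=\lfloor\min(|A|,|B|)/2\rfloor$. Draw uniformly a quadruple of size $h$ with $A_1,A_2\subseteq A$ and $B_1,B_2\subseteq B$, and call its score $Z_j(A,B)$. If $h=0$, this score is zero.

### 3.3. Objective Function

For $J\subseteq[d]$, combine the scores through sparse weights:

$$
W_J(\mathbf A)=\max_{w\ge0,\ \|w\|_2\le1}\sum_{l\in J}w_l\{Z_l(\mathbf A)-\lambda\}
=\Big(\sum_{l\in J}\{Z_l(\mathbf A)-\lambda\}_+^2\Big)^{1/2}. \tag{3}
$$

For a partition $G$ of the rows into $K$ possibly empty cells, let $H_J(G)$ be the maximum of $W_J$ over quadruples contained in a single cell, or zero if there are none. Let $\hat G_J$ minimize $H_J$. Thus $\hat G_J$ leaves as little cluster structure as possible inside its cells.

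### 3.4. Surrogate Labels for Weak Separation

Under weak separation an accurate partition may be out of reach. We then use binary functions that are only correlated with the labels. For $I\subseteq[d]$ and $m\in[d]$, let $\mathcal F_m(I)$ consist of the functions

$$
x\mapsto\mathbf 1\Big\{\sum_{l\in T}\mathbf 1(x_l\in F_l)\ge a\Big\},\qquad T\subseteq I,\quad |T|\le m,\quad F_l\in\mathcal E_l,\quad a\in\{0,\dots,m\}.
$$

An *interval* of $J$ is a nonempty set of consecutive elements of $J$. For every interval $I$ and every $m\in[d]$, choose $f_1,\dots,f_{K-1}\in\mathcal F_m(I)$ to minimize

$$
\max_{f\in\mathcal F_m(I)}\ \min_{\gamma\in[-2,2]^{K-1}}\ \max_{f'\in\mathcal F_m(J\setminus I)}
\Big|\widehat{\operatorname{Cov}}\Big(f-\sum_{q=1}^{K-1}\gamma_qf_q,\ f'\Big)\Big|. \tag{4}
$$

The empirical covariance uses only the rows $i\le n/2$. The criterion takes finitely many values, so a minimizer exists. Here and in Section 3.3, ties are broken by a fixed enumeration. Let $\mathcal G_J$ be the set of products of at most $K-1$ chosen functions, from any intervals and any values of $m$.

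**Algorithm 1. Selection with one variable left out**

For each $j\in[d]$, set $J=[d]\setminus\{j\}$ and proceed as follows.

1. Put every pair of distinct cells of $\hat G_J$ in a list $\mathcal L_j$.
2. For each $g\in\mathcal G_J$, add the pair $(\{i>n/2:g(X_i)=1\},\ \{i>n/2:g(X_i)=0\})$.
3. Select $j$ if $Z_j(A,B)>\lambda$ for some $(A,B)\in\mathcal L_j$.

Return the selected set $\hat S$ and the partition $\hat G=\hat G_{[d]}$.

The list $\mathcal L_j$ does not use variable $j$, and it has at most $K^2+(Kd^3)^{K-1}\le M$ members.

## 4. Sparse Clustering and Theoretical Properties

### 4.1. Data-Generating Model

The pairs $(\phi_i,X_i)$ are independent and identically distributed. The hidden label satisfies $\mathbb P(\phi_i=k)=\pi_k\ge\pi_0$, where $0<\pi_0\le1/K$. Given $\phi_i=k$, the coordinates are independent and $x_{ij}$ has an arbitrary law $P_{kj}$. We write $(\phi,x_1,\dots,x_d)$ for a generic observation.

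Variable $j$ is *noise* if $P_{1j}=\dots=P_{Kj}$. The other variables are *signals* and form the set $S^*$. For $\varepsilon\in(0,1]$, variable $j$ *separates* clusters $k,k'$ if $D_j(P_{kj},P_{k'j})\ge\varepsilon$. We use two conditions.

- **(A1)** Every signal variable separates some pair of clusters.
- **(A2)** Every pair of clusters is separated by at least $s$ variables.

Different pairs may be separated by different variables. Put

$$
\rho=\min(1,\sqrt s\,\varepsilon),\qquad \varepsilon_*=\varepsilon\rho^{K-1},
$$

$$
N(t)=\frac{t}{\varepsilon_*^2}+\frac{\sqrt{Lt}}{\varepsilon_*^2}+\frac{L^{2/3}t^{1/3}}{\varepsilon_*^{4/3}}+\frac{L}{s\varepsilon^4}+\frac{L}{\sqrt s\,\varepsilon^2}. \tag{5}
$$

The letters $c,C$, with or without subscripts, denote positive constants depending only on $K$ and $\pi_0$. Those without subscripts may change between occurrences. For example, $\lambda\le C\sqrt{nt}$.

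### 4.2. Identifiability

In the model of [1], continuous variables are Gaussian with unit within-cluster variance, and noise variables are standard normal or uniform. Call a signal variable in that model *hidden* if its marginal law is the noise law and it is independent of the vector of all other variables.

**Proposition 1** (Failure of screening). *There is a model with $K=4$ and a hidden variable that satisfies conditions (36) and (40)–(44) of [1], but for which the conclusion of Theorem 1 of [1] fails.*

Thus some condition in addition to signal strength is unavoidable. In Theorem 1 this role is played by (A2).

### 4.3. Exact Selection

For disjoint sets of rows $A,B$ and a variable $j$, define

$$
P_A=\frac1{|A|}\sum_{i\in A}P_{\phi_ij},\qquad \Delta_j(A,B)=\min(|A|,|B|)\,D_j(P_A,P_B),
$$

with $\Delta_j=0$ if either set is empty. Also put

$$
\bar L=L+\sqrt{nL},\qquad \psi(x)=\frac{x^2}{\bar L+x}\quad(x\ge0).
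$$

The upper bound rests on two lemmas, proved in Appendix A.3.

**Lemma 1** (Power of the score). *Let $A,B$ be determined by the labels and the variables other than $j$. With probability at least $1-\delta/(4d)$,*

$$
Z_j(A,B)\ge c\,\psi(\Delta_j(A,B))-C\sqrt{nt}.
$$

**Lemma 2** (The list contains an informative pair). *Assume (A1), (A2), $s\ge2K-1$ and $n\ge CN(t)$. For each $j\in S^*$, with probability at least $1-\delta/(4d)$, some $(A,B)\in\mathcal L_j$ has $\Delta_j(A,B)\ge cn\varepsilon_*$.*

**Theorem 1** (Minimax order of the sample size). *In the model of Section 4.1, the following hold.*

*(a) Algorithm 1 always satisfies $\mathbb P(\hat S\subseteq S^*)\ge1-\delta/2$. If (A1) and (A2) hold with $s\ge2K-1$, and $n\ge CN(\ln(d/\delta))$, then*

$$
\mathbb P(\hat S=S^*)\ge1-\delta.
$$

*(b) Let $\varepsilon\le3/4$, $s\ge1$, $d\ge Cs$ and $n\le cN(\ln d)$. For every possibly randomized selector $\tilde S$, there is a law satisfying (A1) and (A2), with all variables nominal, under which*

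$$
\mathbb P(\tilde S\ne S^*)\ge1/3.
$$

**Remark 1** (The cost of unknown labels). Compared with (1), unknown labels reduce the effective separation from $\varepsilon$ to $\varepsilon_*$ and add the last two terms of (5). For fixed $\varepsilon\le3/4$, such as the value $0.6$ in [1], the order becomes

$$
\ln d+L^{2/3}(\ln d)^{1/3}+L/\sqrt s .
$$

In the range covered by both parts of Theorem 1, selection from $o(L)$ observations is therefore possible precisely when $s\to\infty$ and $\ln d=o(L)$.

**Remark 2** (Ordered variables). If all variables are ordered, (5) has order

$$
t\varepsilon^{-2}\max\{1,(s\varepsilon^2)^{-(K-1)}\},
$$

whatever their numbers of levels or their tails. Part (b) with $L=2$ applies to this case, because binary variables may be declared ordered.

### 4.4. Partition Recovery

Let $\operatorname{err}(G)$ be the fraction of misclassified rows, minimized over relabelings of the cells.

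**Theorem 2** (Misclassification rate). *Assume (A2) with $s\ge2$, and let $J$ omit at most one variable. With probability at least $1-\delta/(4d)$,*

$$
\operatorname{err}(\hat G_J)\le C\big\{(s\varepsilon^2)^{-1/2}+(N(t)/n)^{1/4}\big\}.
$$

### 4.5. The Gaussian–Multinomial Model without Pairwise Separation

In the model of [1], code levels by integers and let $F_j^0$ be the distribution function of the known noise law. Define $\kappa_j$ as the supremum of

$$
|\mathbb P(x_j\le u)-F_j^0(u)|\quad\text{and}\quad
\Big|\operatorname{Cov}\Big(\mathbf 1(x_j\le u),\prod_{l\in T}\mathbf 1(x_l\le u_l)\Big)\Big|
$$

over all thresholds and all $T\subseteq[d]\setminus\{j\}$ with $|T|\le K-1$. Its empirical version $\hat\kappa_j$ can be computed with $(nd)^{O(K)}$ operations.

**Theorem 3** (Exact identifiability condition). *In the model of [1], let the joint law of the label and the signal variables be fixed as $n\to\infty$.*

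*(a) If no variable is hidden, there is $\alpha_0>0$, depending on that law, such that the set $\{j:\hat\kappa_j>C\sqrt{\ln(nd)/n}\}$ equals $S^*$ with probability tending to one whenever $\ln d\le\alpha_0n$.*

*(b) If some variable is hidden, another member of the model has the same observed law and a different $S^*$.*

Part (a) uses none of conditions (40)–(43) of [1].

## 5. Conclusions

### 5.1. Summary of the Contribution

Under (A1) and (A2), with $s\ge2K-1$, $\varepsilon\le3/4$ and $d\ge Cs$, exact selection has minimax sample size of order $N(\ln d)$. One procedure attains this order for weak and strong signals and for any number of nominal levels.

### 5.2. Limitations

The guarantees concern the procedures defined here, not ExSC-$\tau\theta$ itself. Algorithm 1 uses exhaustive search and establishes a statistical limit; we report no numerical experiments. The number of clusters is known, the constants are not optimized, and within-cluster independence is essential to the proofs. We do not claim that the rate in Theorem 2 is optimal.

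### 5.3. Future Work

It remains to determine the order for $s<2K-1$, its dependence on a growing $K$, and the range in which (5) is attainable in polynomial time.

## Appendix A. Proofs of Theorems 1(a) and 2

We use three classical facts.

- **Hoeffding's inequality** [24]. A sum of $h$ values in $[0,1]$, drawn independently or without replacement, deviates from its mean by more than $\sqrt{hu}$ with probability at most $2e^{-2u}$.
- **Bounded differences** [25]. If changing the $i$th independent input changes $Z$ by at most $b_i$, then $\mathbb Ee^{u(Z-\mathbb EZ)}\le\exp(u^2\sum_ib_i^2/8)$ for all real $u$.
- **The VC bound** ([26], Theorem 8.3.23). For a countable class of indicators of VC dimension $v\ge1$, the maximal deviation of empirical means from $h$ independent observations has expectation at most $C\sqrt{v/h}$. By bounded differences, it is at most $C\sqrt{(v+u)/h}$ with probability at least $1-e^{-u}$.

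"With high probability" means with probability at least $1-\delta/(4d)$. Since $t\ge\ln4$, any bounded number of these tail bounds hold together with high probability on taking $u=Ct$. The function $\psi$ is increasing, $\psi(x)\le x$, and $\psi(ax)\ge a^2\psi(x)$ for $0\le a\le1$.

### Appendix A.1. Mean and Concentration of the Score

**Lemma A1.** *Let $Y,Y'$ be sums of independent Bernoulli variables with respective means $p_i\ge p_i'$. Put $\mu=\sum p_i$, $\Delta=\sum(p_i-p_i')$ and $\Gamma(a)=\mathbb P(Y\ge a)-\mathbb P(Y'\ge a)$. Then, with $a$ ranging over the integers,*

$$
\max_a\Gamma(a)\ge\frac{c\Delta}{1+\sqrt\mu+\Delta},\qquad \sum_a\Gamma(a)^2\ge\frac{c\Delta^2}{1+\sqrt\mu+\Delta}.
$$

**Proof.** Replacing the summands one at a time gives

$$
\Gamma(a)=\sum_i(p_i-p_i')\,\mathbb P(V_i=a-1),
$$

where $V_i$ adds independent copies of the primed summands before $i$ and the unprimed summands after $i$. Its mean lies in $[\mu-\Delta-1,\mu]$ and its variance is at most $\mu$. By Chebyshev's inequality, each $V_i$ lies in $[\mu-\Delta-1-2\sqrt\mu,\ \mu+2\sqrt\mu]$ with probability at least $3/4$. Hence $\Gamma$ has mass at least $3\Delta/4$ on at most $\Delta+4\sqrt\mu+2$ integers. Averaging and Cauchy–Schwarz give the two bounds. □

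The nominal case of the next lemma is due to [16,17]. We include a short proof.

**Lemma A2.** *On a fixed quadruple of size $h$, let the entries of variable $j$ be independent, with law $P$ on $A_1\cup A_2$ and law $Q$ on $B_1\cup B_2$. Then $\mathbb EZ_j=0$ if $P=Q$. In general,*

$$
\mathbb Ee^{u(Z_j-\mathbb EZ_j)}\le e^{nu^2/2}\quad(u\in\mathbb R),\qquad \mathbb EZ_j\ge c\,\psi(hD_j(P,Q))-C\sqrt n.
$$

**Proof.** If $P=Q$, the four dispersions have the same mean. Each of the $4h\le n$ entries changes $Z_j$ by at most 2, which gives the exponential bound.

For an ordered variable, each between-group term has mean at least $hD_j(P,Q)$ by Jensen's inequality. Each within-group term has mean at most $C\sqrt h$ by the VC bound.

For a nominal variable, $\theta_j$ is half the $\ell_1$ distance between the two histograms. Let $Y_y$ and $Y'_y$ be binomial with $h$ trials and probabilities $P(y)$ and $Q(y)$. For integers $u,v$ we have $|u-v|=\sum_a\{\mathbf 1(u\ge a)-\mathbf 1(v\ge a)\}^2$. Taking expectations gives

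$$
\mathbb EZ_j=\sum_y\sum_a\{\mathbb P(Y_y\ge a)-\mathbb P(Y'_y\ge a)\}^2
\ge c\sum_y\frac{\Delta_y^2}{1+\sqrt{\mu_y}+\Delta_y}
$$

by Lemma A1, where $\Delta_y=h|P(y)-Q(y)|$ and $\mu_y=h\max\{P(y),Q(y)\}$. Now $\sum\Delta_y=2hD_j(P,Q)$ and $\sum\sqrt{\mu_y}\le\sqrt{nL}$. Cauchy–Schwarz completes the proof. □

### Appendix A.2. The Partition

**Proof of Theorem 2.** We may assume $\nu=N(t)/n\le1$. Set

$$
\omega=\sqrt{nt}+\frac n{\sqrt s},\qquad r_n=\frac{\omega+\sqrt{\omega\bar L}}{n\varepsilon}.
$$

Since $\varepsilon_*\le\varepsilon$, we have $\omega/(n\varepsilon)\le\nu^{1/2}+(s\varepsilon^2)^{-1/2}$ and

$$
\frac{\omega\bar L}{n^2\varepsilon^2}
=\frac{L\sqrt t}{n^{3/2}\varepsilon^2}+\frac{\sqrt{Lt}}{n\varepsilon^2}+\frac{L}{n\sqrt s\,\varepsilon^2}+\frac{\sqrt L}{\sqrt{ns}\,\varepsilon^2}
\le\nu^{3/2}+2\nu+\nu^{1/2}.
$$

Thus $r_n\le(s\varepsilon^2)^{-1/2}+3\nu^{1/4}$, and it suffices to prove $\operatorname{err}(\hat G_J)\le Cr_n$. We may assume that $r_n$ is below a small constant. Since $r_n\ge\sqrt{t/n}$, every cell of the true partition $G^*$ then has at least $\pi_0n/2$ rows with high probability. Condition on the labels, so that the variables are independent.

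*Quadruples inside a true cluster.* For such a quadruple, Lemma A2 and (2) give

$$
\mathbb P(Z_l>\lambda+x)\le d^{-1}e^{-x^2/(2n)},\qquad x\ge0.
$$

Integration yields $\mathbb E\exp\{(Z_l-\lambda)_+^2/(4n)\}\le1+1/d$. By independence, $\mathbb E\exp\{W_J^2/(4n)\}\le e$. There are at most $5^n$ quadruples, so with high probability

$$
H_J(\hat G_J)\le H_J(G^*)\le C\sqrt{n(n+t)}. \tag{A.1}
$$

*Quadruples across two true clusters.* For each pair $k\ne k'$, fix a set $T\subseteq J$ of $s-1$ variables separating it. Consider a quadruple of size $h$ with $A_1,A_2\subseteq G_k^*$ and $B_1,B_2\subseteq G_{k'}^*$. The normalized sum $|T|^{-1/2}\sum_{l\in T}(Z_l-\mathbb EZ_l)$ satisfies the exponential bound of Lemma A2. Use equal weights on $T$ in (3) and take another union bound. With high probability, all these quadruples satisfy

$$
W_J(\mathbf A)\ge\sqrt{s-1}\,\{c\psi(h\varepsilon)-C\sqrt{nt}\}-C\sqrt{n(n+t)}. \tag{A.2}
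$$

If such a quadruple lies in one cell of $\hat G_J$, then (A.1) and (A.2) force $\psi(h\varepsilon)\le C\omega$. The inequality $\psi(x)\le y$ implies $x\le y+\sqrt{y\bar L}$, so $h\le Cnr_n$. As $nr_n\ge1$, each cell of $\hat G_J$ therefore meets at most one true cluster in more than $C_1nr_n$ rows.

For small $r_n$, each true cluster has more than $KC_1nr_n$ rows, so it has such a large intersection with some cell. This matches clusters and cells bijectively. All other intersections have at most $C_1nr_n$ rows, and hence $\operatorname{err}(\hat G_J)\le K^2C_1r_n$. □

### Appendix A.3. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Condition on the labels and the other variables. The entries of variable $j$ remain independent, with laws $P_{\phi_ij}$. If $h=0$, then $\Delta_j\le1$ and the claim is immediate. Otherwise $h\ge\min(|A|,|B|)/3$.

For each of the four random blocks, independently draw a comparison block of $h$ labels with replacement from the same parent set, $A$ or $B$. By Hoeffding's inequality, the numbers of labels equal to $k$ in corresponding blocks differ by at most $C\sqrt{nt}$, for all $k$, with high probability.

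For each pair of corresponding blocks and each $k$, generate the values in both blocks from the start of one independent sequence with law $P_{kj}$. The two multisets of values then differ in at most $C\sqrt{nt}$ entries. Hence the actual and comparison scores differ by at most $C\sqrt{nt}$. The comparison blocks are independent samples from $P_A,P_A,P_B,P_B$, so Lemma A2 gives the claim. □

**Proof of Lemma 2.** Let $J=[d]\setminus\{j\}$, and let $C_2\ge1$ be a large constant.

**Case 1: $s\varepsilon^2\ge C_2$.** Choose $C_2$ and the sample-size constant large enough. By Theorem 2 and its proof, with high probability every true cluster has at least $\pi_0n/2$ rows and $\operatorname{err}(\hat G_J)\le\pi_0/16$. Each cell then has at least $\pi_0n/4$ rows, of which at most a quarter are misclassified.

Let $k,k'$ maximize $D_j(P_{kj},P_{k'j})$, with value $D\ge\varepsilon$, and let $A,B$ be their cells. By convexity, $D_j(P_A,P_{kj})\le D/4$ and $D_j(P_B,P_{k'j})\le D/4$. Therefore $\Delta_j(A,B)\ge\pi_0n\varepsilon/8$.

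**Case 2: $s\varepsilon^2<C_2$.** Take $m=\lfloor(s-1)/(2K-2)\rfloor$, so that $\max(1,cs)\le m\le s\le d$. Define the *profile* of a function $f$ of one row by

$$
a_f(k)=\mathbb E[f\mid\phi=k]-\mathbb Ef.
$$

Profiles lie in a space of dimension $K-1$, with inner product $\langle a,b\rangle=\sum_k\pi_ka(k)b(k)$. If $f$ and $f'$ use disjoint sets of variables, then $\operatorname{Cov}(f,f')=\langle a_f,a_{f'}\rangle$.

*Step 1: covariances are estimated uniformly.* On $v$ points, $\mathcal F_m(J)$ produces at most $(m+1)\{d(2^L+2v+2)\}^m$ binary patterns. Products of two members produce at most the square of this number. As $m\le d$, the class of these products has VC dimension at most $Cm(L+\ln d)$. It contains $\mathcal F_m(J)$, since $1\in\mathcal F_m(J)$.

With high probability, all empirical covariances of members of $\mathcal F_m(J)$ are therefore within $\eta=C\sqrt{m(L+t)/n}$ of their true values. We have $s\varepsilon^2\le C_2\rho^2$ and $s\varepsilon^4\ge\varepsilon_*^2$, so

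$$
m(L+t)\le(s\varepsilon^2)^2\,\frac{L+t}{s\varepsilon^4}\le C_2^2\rho^4N(t).
$$

Thus $\eta/\rho^2$ can be made as small as required by increasing the sample-size constant. We work on this event.

*Step 2: a consequence of (4).* Every nonempty bounded set in a space of dimension $K-1$ has a *spanner*: a list of $K-1$ of its elements that represents all its elements with coefficients in $[-2,2]$. To see this, choose from the set a basis of its span whose absolute determinant is at least half the supremum. Apply Cramer's rule, and pad the list if necessary.

A spanner of the profiles of $\mathcal F_m(I)$ makes (4) at most $2K\eta$. The minimizing functions $f_q$ do at least as well. For each $f\in\mathcal F_m(I)$, there is consequently $\gamma\in[-2,2]^{K-1}$ such that the residual $\zeta=a_f-\sum_q\gamma_qa_{f_q}$ satisfies

$$
|\langle\zeta,a_{f'}\rangle|\le4K\eta\qquad\text{for all }f'\in\mathcal F_m(J\setminus I). \tag{A.3}
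$$

*Step 3: each pair is separated by chosen functions on $K-1$ disjoint intervals.* Fix $k\ne k'$. By (A2), $J$ has $2K-2$ disjoint intervals, each containing $m$ variables that separate this pair. Take a spanner of the union of their profile sets, and assign each of its elements to one interval that supplies it. At least $K-1$ intervals receive no element. Let $I$ be one of them.

Every residual $\zeta$ for $I$ is a combination of the spanner elements with absolute coefficients summing to at most $4K^2$. These elements are profiles from $\mathcal F_m(J\setminus I)$. Hence (A.3) gives

$$
\langle\zeta,\zeta\rangle\le16K^3\eta,\qquad |\zeta(k)-\zeta(k')|\le C\sqrt\eta. \tag{A.4}
$$

For each of the $m$ separating variables in $I$, choose an event whose probability under $k$ exceeds that under $k'$ by at least $\varepsilon/2$. Apply Lemma A1 to the number of these events that occur. It provides $f\in\mathcal F_m(I)$ with

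$$
a_f(k)-a_f(k')\ge c\min(1,\sqrt m\,\varepsilon)\ge c_1\rho.
$$

By Step 1, the last bound in (A.4) is at most $c_1\rho/2$. Some chosen function $f_q$ for $I$ therefore satisfies

$$
|a_{f_q}(k)-a_{f_q}(k')|\ge c_1\rho/(4K). \tag{A.5}
$$

*Step 4: a product is correlated with variable $j$.* By (A1), there are $F\in\mathcal E_j$ and $k$ such that the profile $b$ of $\mathbf 1(x_j\in F)$ has $|b(k)|\ge\varepsilon/4$. For each $k'\ne k$, Step 3 supplies a family of $K-1$ disjoint intervals.

We can choose one interval from each family so that the choices are disjoint. Pick the interval with the smallest right endpoint among all families. Any interval meeting it contains that endpoint, so it meets at most one member of each other family. Remove those members and its own family, and repeat.

We obtain chosen functions $g_{k'}$ that satisfy (A.5) and use disjoint sets of variables. For a new independent row, put

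$$
\Pi=\prod_{k'\ne k}\big(g_{k'}-\mathbb E[g_{k'}\mid\phi=k']\big).
$$

By conditional independence, $\mathbb E[\Pi\mid\phi=k']=0$ for $k'\ne k$, and $|\mathbb E[\Pi\mid\phi=k]|\ge c\rho^{K-1}$. Thus $|\mathbb E[\Pi\,b(\phi)]|\ge c\varepsilon_*$. Expanding $\Pi$ gives $2^{K-1}$ members of $\mathcal G_J$ with coefficients in $[-1,1]$. Since $\mathbb Eb(\phi)=0$, one of them, $g$, has $|\operatorname{Cov}(g,b(\phi))|\ge c\varepsilon_*$.

*Step 5: the second half of the sample.* The function $g$ depends on the data only through the first half. Let $(A,B)$ be its pair in $\mathcal L_j$, and let $\bar g$ be its mean over the second half. With high probability,

$$
\Delta_j(A,B)\ge\frac{|A||B|}{|A|+|B|}\,|P_A(F)-P_B(F)|
=\Big|\sum_{i>n/2}\{g(X_i)-\bar g\}\,b(\phi_i)\Big|
\ge cn\varepsilon_*-C\sqrt{nt}.
$$

The second expression is read as zero if a set is empty. The last step applies Hoeffding's inequality to the means of $g$, $b(\phi)$ and their product. Since $n\ge Ct/\varepsilon_*^2$ with a large constant, the lemma follows. □

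### Appendix A.4. Exact Selection

**Proof of Theorem 1(a).** A noise variable $j$ has independent, identically distributed entries and is independent of $\mathcal L_j$. By Lemma A2, each of its scores exceeds $\lambda$ with probability at most $e^{-\lambda^2/(2n)}=\delta/(2dM)$. A union bound gives the first assertion.

For $j\in S^*$, take the pair in $\mathcal L_j$ maximizing $\Delta_j$. It is determined by the labels and the other variables. By Lemmas 1 and 2, its score is at least $c\psi(n\varepsilon_*)-C\sqrt{nt}$ with probability at least $1-\delta/(2d)$. Moreover,

$$
\frac{\sqrt{nt}}{\psi(n\varepsilon_*)}
=\frac{L\sqrt t}{n^{3/2}\varepsilon_*^2}+\frac{\sqrt{Lt}}{n\varepsilon_*^2}+\frac{\sqrt t}{\sqrt n\,\varepsilon_*}
\le3\sqrt{N(t)/n}.
$$

The score thus exceeds $\lambda$ when $n/N(t)$ is large enough. A union bound over $S^*$ completes the proof. □

## Appendix B. Proof of Theorem 1(b)

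Take uniform cluster proportions, $t=\ln d$ and $\ell=\lfloor L/2\rfloor$. Denote the five terms of (5), in order, by $T_1,\dots,T_5$.

We construct pairs of priors with two properties. Outside events of probability at most $0.01$, both produce laws satisfying (A1) and (A2), and no signal set is possible under both. Also, the induced laws of the data are within total variation distance $1/4$. Any selector then has worst-case error at least $(1-1/4-0.02)/2>1/3$. Giving the selector additional information only strengthens this conclusion.

### Appendix B.1. Two Designs for a Nominal Variable

A *test variable* is a pair $(Y,\sigma)\in[\ell]\times\{-1,1\}$, where $Y$ has the same law $p$ in every cluster. When the variable is *off*, $\sigma$ is an independent fair sign, so the variable is noise. When it is *on*,

$$
\mathbb E[\sigma\mid Y=y,\phi=k]=\tau_yb(k),\qquad |\tau_y|\le1,\quad |b(k)|\le1.
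$$

Its total variation separation between $k$ and $k'$ is then

$$
\tfrac12|b(k)-b(k')|\sum_yp_y|\tau_y|. \tag{B.1}
$$

Given $0<\alpha\le3/4$, we draw $(p,\tau)$ independently for each test variable from one of two designs.

*Flat design.* The law $p$ is uniform, and the $\tau_y$ are independent and uniform on $\{-\alpha,\alpha\}$.

*Uneven design.* This is used only when

$$
C_0t\le n\le c_0L, \tag{B.2}
$$

with $C_0$ large and $c_0$ small. Independently, each level is *heavy* with probability $n/\ell$ and *light* otherwise. A heavy level has weight $v_y=1/n$ and $\tau_y=0$. A light level has weight $v_y=16\alpha/\ell$, and $\tau_y$ is a fair sign. Set $p_y=v_y/\sum_{y'}v_{y'}$.

In the uneven design we also reveal a Gamma variable $U$ of shape $n$ and rate $\sum_yv_y$, drawn independently given the weights. The *side information* consists of $U$ and the level counts $n_y$. Its law is the same whether the variable is on or off, and it is independent of the labels. The flat design has no side information.

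By Chernoff's bounds, except with probability $3e^{-n/8}$, the number of heavy levels lies in $[n/2,2n]$ and $U\le4n$. For the last claim, use $\sum v_y\ge1/2$ and $\mathbb P(U\sum v_y>2n)\le(2/e)^n$. By (B.2), these properties hold for all test variables with probability at least $0.99$. The heavy levels then have total weight at most 2 and the light levels at least $8\alpha$. Thus

$$
\sum_yp_y|\tau_y|\ge\frac{8\alpha}{8\alpha+2}\ge\alpha.
$$

In the flat design this sum equals $\alpha$.

Given the weights, the joint density of $(Y_1,\dots,Y_n,U)$ is $U^{n-1}\prod_yv_y^{n_y}e^{-Uv_y}/(n-1)!$. Conditionally on the side information, the $\tau_y$ are therefore independent. The sequence $(Y_i)$ is a uniform arrangement with the given counts, independent of $\tau$. If $U\le4n$, the posterior odds show that the conditional probability $q_y$ of being light satisfies

$$
q_y\le e^4\,\frac\ell n\Big(\frac{16\alpha n}\ell\Big)^{n_y}. \tag{B.3}
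$$

Condition on the side information. For $u\in[-1,1]^n$, let

$$
\Lambda_u=\mathbb E_\tau\prod_{i=1}^n(1+\tau_{Y_i}u_i\sigma_i).
$$

This is the likelihood ratio of an on variable, with $u_i$ in place of $b(\phi_i)$, to an off variable. Write $\mathbb E_0$ for expectation when the variable is off.

**Lemma A3.** *Let $u,u'\in[-1,1]^n$, $x_i=u_iu_i'$ and $\bar x=n^{-1}\sum x_i$. In the flat design,*

$$
\mathbb E_0\Lambda_u\Lambda_{u'}\le\exp\min\Big\{n\alpha^2|\bar x|,\ \frac{n^2\alpha^4\bar x^2}{2\ell}\Big\}.
$$

*In the uneven design, under (B.2) and when $U\le4n$,*

$$
\mathbb E_0\Lambda_u\Lambda_{u'}\le\exp\Big\{\frac{Cn^3\alpha^4}{L^2}\Big(\bar x^2+\frac1n\Big)\Big\}.
$$

**Proof.** Let $\tau'$ be a conditionally independent copy of $\tau$. Averaging over the signs $\sigma_i$ gives

$$
\mathbb E_0\Lambda_u\Lambda_{u'}=\mathbb E\prod_i(1+\tau_{Y_i}\tau'_{Y_i}x_i). \tag{B.4}
$$

In the flat design, averaging over the independent $Y_i$ turns this into $\mathbb E\prod_i(1+\alpha^2\chi x_i)$, where $\chi$ is the mean of $\ell$ fair signs. This is at most $\mathbb E\exp(n\alpha^2\bar x\chi)$. The claim follows from $|\chi|\le1$ and $\mathbb Ee^{a\chi}\le e^{a^2/(2\ell)}$.

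In the uneven design, let $E_r$ be the average of $\prod_{i\in I}x_i$ over all $r$-element sets $I\subseteq[n]$. Expanding (B.4) and averaging over the uniform arrangement gives $\sum_{r=0}^ng_rE_r$, where

$$
\sum_rg_rz^r=\prod_y\Big\{1+q_y^2\sum_{r\ge2,\ r\text{ even}}\binom{n_y}{r}z^r\Big\}.
$$

The coefficients are nonnegative, with $g_0=1$ and $g_1=0$. For $0\le z\le13$,

$$
\sum_rg_rz^r\le e^{Qz^2},\qquad Q=\sum_{y:n_y\ge2}q_y^2\,14^{n_y}\le\frac{Cn^3\alpha^4}{L^2}. \tag{B.5}
$$

The last inequality uses (B.3), the bound $14(16\alpha n/\ell)^2\le1$ from (B.2), and the fact that at most $n/2$ levels contribute.

For complex $z$ with $|z|=R$, we have $|\prod_i(1+zx_i)|\le\exp(nR|\bar x|+nR^2/2)$. Apply Cauchy's coefficient estimate with $R=(r/n)/\max(|\bar x|,\sqrt{r/n})$, and use $\binom nr\ge(n/r)^r$. For $1\le r\le n$ this yields

$$
|E_r|\le\{e^{3/2}\max(|\bar x|,\sqrt{r/n})\}^r\le(e^{3/2}|\bar x|)^r+e^{-r}z_r^r,
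\qquad z_r=\sqrt{e^5r/n}\le13.
$$

By (B.5), $g_rz_r^r\le\exp(e^5Qr/n)-1$. For small $c_0$ we have $e^5Q/n\le1/2$. Hence

$$
\sum_rg_rE_r\le e^{e^3Q\bar x^2}+\sum_{r\ge2}e^{-r}\big(e^{e^5Qr/n}-1\big)
\le e^{e^3Q\bar x^2}+\frac{CQ}n\le e^{CQ(\bar x^2+1/n)}.\qquad\square
$$

### Appendix B.2. One Additional Signal Variable

We first construct *helper* variables that satisfy (A1) and (A2) on their own. We also choose $b$ and $\alpha$ so that an on variable satisfies (A1) and $u=\mathbb E[b(\phi)\mid\text{helpers}]$ obeys

$$
\mathbb Eu^2\le C\rho^{2K-2}. \tag{B.6}
$$

If $s\varepsilon^2>1/(4K^2)$, use $s$ copies of $\mathbf 1(\phi=k)$ for each $k\ge2$. Take $b=(1,-1,0,\dots,0)$ and $\alpha=\varepsilon$. Then (B.6) holds because $\rho\ge1/(2K)$.

Otherwise, use $s$ sign variables $V_1,\dots,V_s$ with mean $m_k=2\varepsilon(k-1)$ in cluster $k$. Each separates every pair. Take $\alpha=2\varepsilon\le1/2$, and let $b(k)$ be proportional to $(-1)^k\binom{K-1}{k-1}$, with $\max_k|b(k)|=1$. The range of $b$ is at least 1, so (B.1) gives the required separation. The finite-difference identity gives $\sum_kb(k)m_k^r=0$ for $0\le r\le K-2$.

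The density of the helpers in cluster $k$, relative to fair signs, is $h_k=\prod_l(1+m_kV_l)$. Thus $u=\sum_kb(k)h_k/\sum_kh_k$, and $\sum_kh_k\ge h_1=1$. Parseval's identity gives

$$
\mathbb Eu^2\le\mathbb E_{\rm fair}\Big(\sum_kb(k)h_k\Big)^2
=\sum_r\binom sr\Big(\sum_kb(k)m_k^r\Big)^2
\le K^2\sum_{r\ge K-1}\frac{(4K^2s\varepsilon^2)^r}{r!}.
$$

This proves (B.6).

Let the remaining $d'\ge d/2$ variables be test variables. Under the first prior, all are off. Under the second, one uniformly chosen variable is on.

Condition on the helpers and the side information. The labels remain independent across rows, so the likelihood ratio is $d'^{-1}\sum_j\Lambda_u^{(j)}$, where $u_i$ is the value of $u$ in row $i$. Under the first prior the summands are independent and have mean one. The conditional chi-square divergence is therefore at most $\max_j\mathbb E_0(\Lambda_u^{(j)})^2/d'$.

By Markov's inequality and (B.6), $\alpha^2n^{-1}\sum u_i^2\le C\varepsilon_*^2$ with probability at least $0.99$. On this event, Lemma A3 bounds the second moments in the flat and uneven designs, respectively, by

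$$
\exp\big(C\min\{n\varepsilon_*^2,\ n^2\varepsilon_*^4/L\}\big)
\qquad\text{and}\qquad C\exp(Cn^3\varepsilon_*^4/L^2).
$$

These are at most $C\sqrt d$ if $n\le c\max(T_1,T_2)$ in the first case, and if $n\le cT_3$ in the second. The total variation distance is then at most $0.02+Cd^{-1/4}$. This is at most $1/4$, since $d\ge Cs$ with a large constant.

### Appendix B.3. An Undetectable Split

Now use as helpers $s$ copies of $\mathbf 1(\phi=k)$ for each $k\ge3$. They separate every pair except $(1,2)$. Take $b=(1,-1,0,\dots,0)$, $\alpha=\varepsilon$, and two disjoint groups of $s$ test variables. Under each prior a different group is on, and all other test variables are off. Conditions (A1) and (A2) follow from (B.1).

Compare either prior with the reference law in which all test variables are off. Given the helpers, the values $u_i=b(\phi_i)$ are zero on the rows from clusters $k\ge3$ and independent fair signs elsewhere. Let $u'$ be an independent copy. By Lemma A3, the conditional second moment of the likelihood ratio is

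$$
\mathbb E_{u,u'}\prod_{j=1}^s\mathbb E_0\Lambda_u^{(j)}\Lambda_{u'}^{(j)}
\le\mathbb E\,e^{\beta(n\bar x^2+1)}\le\frac{e^\beta}{\sqrt{1-2\beta}},
$$

provided that $\beta<1/2$. Here $\beta=Csn\varepsilon^4/L$ in the flat design and $\beta=Csn^2\varepsilon^4/L^2$ in the uneven design. The last inequality holds because $n\bar x$ is a sum of at most $n$ independent fair signs.

If $n\le cT_4$ in the flat design, or $n\le cT_5$ in the uneven design, then $\beta$ is small. Each data law is then within total variation distance $1/8$ of the reference, including the exceptional side information. The two laws are within $1/4$ of each other.

### Appendix B.4. Combining the Bounds

Put $N_1=\max(T_1,T_2,T_4)$ and $N_2=\max(T_3,T_5)$. For a small $c_2\le c_0$, we have proved the error bound for $n\le c_2N_1$, and also for $n\le c_2N_2$ subject to (B.2).

Let $C_3=2C_0/c_2$. If $N_2\le C_3N_1$, the first range proves the theorem. Otherwise $N_2>N_1$, and the identities

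$$
T_3=L^{1/3}T_2^{2/3},\qquad T_5=(LT_4)^{1/2}
$$

imply $N_2\le L$. Also $N_2>C_3T_1\ge C_3t$. Hence $n=\lfloor c_2N_2\rfloor$ satisfies (B.2), and the error bound holds at this sample size. It holds at every smaller size too, because a selector may discard observations. Since $N(t)\le5\max(N_1,N_2)$, the proof is complete. □

## Appendix C. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Equation numbers in this proof refer to [1]. Let the label be a pair $(U,V)$ of independent fair bits. Take one continuous variable with conditional law $\mathcal N(100U,1)$, no ordinal variables, and three binary nominal variables. One of them equals $V$, flipped with probability $\eta=10^{-5}$. The other two are independent fair bits.

The overlap in (36) is $2\eta\le0.4$. In (38) the single empirical co-occurrence distance, which is nonzero with probability tending to one, cancels. The signal constants are therefore

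$$
\xi_1=\xi_2=10^4,\qquad \xi_3=\xi_4=\frac{(1-2\eta)^2}{2\eta(1-\eta)}>10^4.
$$

There is one signal in each group, so (40) and (41) prescribe $s_w=s_z=1$. Conditions (42) and (43) read $2048(1+\xi)\ln4\le\xi^2$, which holds for $\xi\ge10^4$. Condition (44) is immediate.

The algorithm of [1] returns nominal weights with $\|\hat z\|_1=\|\hat z\|_2=1$, so it selects one nominal variable. But the three observed bits are fair, mutually independent, and independent of the continuous variable, whichever position holds the signal. The three probabilities of selecting the signal, one for each position, thus sum to at most one. They cannot all tend to one. □

**Proof of Theorem 3.** For (b), replace the hidden variable by a noise variable. The observed law is unchanged.

For (a), a noise variable has $\kappa_j=0$. We claim that every signal has $\kappa_j>0$. This is clear if its marginal law differs from the noise law. Otherwise it is not independent of the other signals. Some indicator $\mathbf 1(x_j\le u)$ then has nonzero covariance with a product of threshold indicators of $r$ distinct other signals. Choose $r\ge1$ minimal.

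Let $b$ be the profile of the first indicator, and let $a_1(k),\dots,a_r(k)$ be the conditional means of the others. Consider the matrix

$$
\Gamma_{vw}=\sum_{k=1}^K\pi_kb(k)\prod_{i\le v}a_i(k)\prod_{i>w}a_i(k),\qquad 0\le v,w\le r.
$$

Its diagonal entries equal the nonzero covariance. Its entries with $v<w$ vanish, by minimality of $r$ and because $\mathbb Eb(\phi)=0$. It thus has rank $r+1$. It is also a sum of $K$ matrices of rank at most one, so $r\le K-1$. This proves the claim, with a lower bound $\kappa>0$ on all signal values $\kappa_j$ that depends only on the fixed signal law.

Lower orthants in a given set of at most $K$ coordinates have VC dimension at most $K$. Apply the VC bound and a union bound over the at most $(d+1)^K$ such sets. With probability at least $1-1/n$,

$$
\max_j|\hat\kappa_j-\kappa_j|\le C\sqrt{\ln(nd)/n}.
$$

Use this $C$ in the threshold. Selection is exact on this event once $2C\sqrt{\ln(nd)/n}<\kappa$. With $\alpha_0=\kappa^2/(8C^2)$, that holds for all large $n$. □
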